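# Sampled Distances Determine the Sample Complexity of Link Prediction in Complete-Tree Space

Claude

*Autonomous unpublished manuscript*

## Abstract

When few links of a network are observed, the choice of embedding space affects how well the others can be predicted. Gao et al. (2025) bounded the sample complexity of link prediction in a finite metric space by counting distance matrices up to symmetry, and concluded that their complete-tree (CT) space is more data-efficient than Euclidean space. We replace this sufficient sample size by one that is necessary and sufficient, up to absolute constants, for every finite metric space. It counts distances on sampled pairs only. For $v$ nodes in the $n$-dimensional binary CT space with about $v$ leaves per tree, the bound drops from order $nv\log v/\epsilon^2$ to $nv(\log n+\log\log v)/\epsilon^2$, with no new assumption. More generally, suppose the trees have $k$ layers and the loss, as a function of distance, has Lipschitz constant $L$ and variation $B$. We show that order $nv\log(1+\min\{L^2/n,nB,nk\})/\epsilon^2$ samples suffice, and that every learner needs this many when $v\ge n^3$ and $k\ge3$. In this range the CT space is more efficient than Euclidean space under the worst bounded loss if $\log(nk)\ll\log v$. Under the absolute loss and the worst link function, it needs order $\log n$ times more samples.

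## 1. Introduction

Many networks are known only through a small fraction of their links. A common way to predict the rest is to place the nodes in a metric space and give nearby nodes a high link probability. When observations are expensive, we want to know how many of them a given space requires.

Gao et al. (2025) approached this question through symmetry. Placements with the same distance matrix make the same predictions, so a symmetric space has fewer hypotheses. Their main theorem bounds the number of hypotheses using a *submetry group* and turns the count into a sufficient sample size. They applied it to the complete-tree (CT) space, a product of trees that models hierarchical modularity. Two questions remain. The bound may exceed the true sample complexity. Moreover, comparing two sufficient sample sizes does not show which space needs fewer samples.

Our starting point is that a sparse sample sees little of a distance matrix. Two placements may be unrelated by any symmetry and still agree on every sampled pair. We therefore count distance patterns on sampled pairs, at the resolution that the loss can detect.

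The main challenge is to prove that nothing more can be saved. For a general space, we show that a large number of patterns forces many independent bits, all of which a learner has to estimate. For the CT space, we combine a matching in a finite affine plane with a Hadamard matrix to store the optimal number of bits at every level of smoothness. Our contributions are as follows.

1. **Finite metric spaces.** We determine the optimal sample complexity under the assumptions of Gao et al., and also for losses of any prescribed variation (Theorem 4.2).

2. **The CT space.** We give one formula, with matching upper and lower bounds, for its dependence on the space and the loss (Theorem 4.4). Counting hypotheses cannot reach this bound (Proposition 4.5).

3. **Comparison of spaces.** We determine when the CT space needs fewer samples than Euclidean space and when it needs more (Proposition 4.7).

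## 2. Related Work

The closest work is Gao et al. (2025), whose model we adopt. We know of no later improvement of their bound and no earlier minimax lower bound for the CT space.

### 2.1. Generalization of Network Embeddings

Suzuki et al. (2023) bound the excess risk of graph embedding in compact metric spaces under Lipschitz losses. For a space of diameter one, their distribution-free bound can require order $L^2v^2/\epsilon^2$ samples. For learning Euclidean embeddings from triplet comparisons, optimal VC dimensions were found by Alon et al. (2024) and, with a margin, by Arvanitakis et al. (2026). Our Euclidean upper bounds serve as a baseline. They follow the methods of Srebro et al. (2004) and Srebro & Shraibman (2005).

### 2.2. Learning with Trees

Avdiukhin et al. (2023) and Alon et al. (2024) study learning one tree from comparisons. Rawal & Vishwanath (2026) separate Euclidean from hyperbolic representations of a hierarchy. The CT distance averages $n$ trees, and its dependence on $n$ is a central issue here. Our count for a single tree adapts the Borůvka contraction used in minimum spanning tree verification (Komlós, 1985; King, 1997).

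### 2.3. Combinatorial Dimensions

Our dimension is a quantized version of the *exponential dimension*, which Brukhim et al. (2022) introduced as a tool for multiclass learning. We show that it characterizes learning under the worst loss, with no logarithmic gap. One counting step comes from order shattering (Anstee et al., 2002; Felszeghy et al., 2006). Dimension-free bounds for averages, and their refinement by clustering the averaged functions, come from the theory of voting classifiers (Koltchinskii & Panchenko, 2002; 2005). Our factor $\log n$ is analogous to the one that Eisenstat & Angluin (2007) found for $n$-fold unions of specially constructed classes.

## 3. Preliminaries

We first describe the learning problem, then the node representations, and finally the guarantees we prove. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1. Link Prediction as Supervised Learning

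Let $V=\{1,\dots,v\}$ with $v\ge2$, let $X=V\times V$, and let $Y=[0,1]$. A sample $S$ consists of $s$ independent draws from a distribution $\mathcal D$ on $X\times Y$. Given a measurable loss $l:[0,1]\times Y\to[0,1]$, a predictor $h:X\to[0,1]$ has expected loss $L_{\mathcal D}(h)$ and empirical loss $L_S(h)$.

### 3.2. Node Representations in a Finite Metric Space

Let $(M,d)$ be a finite metric space, scaled so that $d\le1$. Let $F$ be a family of *placements* $f:V\to M$, and write $d_f(i,j)=d(f(i),f(j))$. When the points of $M$ have $n$ coordinates with $m_1$ values each, a placement is *non-overlapping* if it is injective in every coordinate.

Each pair $x$ has a fixed, strictly decreasing link function $g_x:[0,1]\to[0,1]$. The hypothesis space $H$ consists of the predictors $h_f(x)=g_x(d_f(x))$ with $f\in F$. Thus $|H|$ is the number of distinct distance matrices.

A *task* is a choice of links and loss. Its *profiles* are the functions
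$$\varphi_{x,y}(z)=l(g_x(z),y),\qquad z\in[0,1].$$
For $L,B\in[1,\infty]$, an **$(L,B)$-task** is one whose profiles are $L$-Lipschitz and have total variation at most $B$. The value $\infty$ imposes no condition, so Gao et al. treat $L=B=\infty$. The absolute and squared losses have $B=1$ for every link.

### 3.3. PAC Learning and Capacity

Theorem 4.2 of Gao et al. (2025) concerns non-overlapping placements. It states that all generalization gaps are at most $\epsilon$, with probability at least $1-\delta$, once
$$s\ \ge\ \frac1{2\epsilon^2}\log\!\left(\frac2\delta\left\lceil\frac{A(m_1,v)^n}{\mathrm{MinSub}(v,M)}\right\rceil\right).\tag{1}$$
Here $A(m_1,v)=m_1!/(m_1-v)!$, and $\mathrm{MinSub}(v,M)$ is the least number of distance-preserving maps into $M$ from a non-overlapping set of $v$ points. The rounded quotient is their estimate of $|H|$. They call (1) a lower bound, in the sense of a sufficient condition on $s$. We need both directions.

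**Definition 3.1. Capacity.** Fix $M,F,L,B$.

- The capacity is $O(\kappa)$ if the following holds for all $\epsilon,\delta\in(0,1)$ and $s\ge C(\kappa+\log(2/\delta))/\epsilon^2$. For every $(L,B)$-task and every $\mathcal D$, with probability at least $1-\delta$, all $h\in H$ satisfy $|L_S(h)-L_{\mathcal D}(h)|\le\epsilon$.
- The capacity is $\Omega(\kappa)$ if some $(L,B)$-task has the following property for all $\epsilon,\delta\in(0,c)$ and $s\le c(\kappa+\log(2/\delta))/\epsilon^2$. For every learner there is a $\mathcal D$ under which its output satisfies $L_{\mathcal D}(\hat h)>\min_{h\in H}L_{\mathcal D}(h)+2\epsilon$ with probability greater than $\delta$.

We write $\Theta(\kappa)$ when both hold.

The learner may be randomized and may output any predictor. Applied to empirical risk minimization, the second statement also rules out uniform convergence at that sample size.

## 4. Optimal Bounds for the Complete-Tree Space and Others

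Section 4.1 treats an arbitrary finite metric space. Section 4.2 computes the capacities of the CT and Euclidean spaces and compares them. Section 4.3 lets the trees be learned from data. The proofs are in Appendix A.

### 4.1. Optimal Bound for a Finite Metric Space

A profile of variation $B$ can swing between small and large values only about $B$ times. This suggests recording each sampled distance at about $B$ levels.

**Definition 4.1. Sampled Dimension.** A *$B$-quantizer* is a nondecreasing map $q:[0,1]\to\mathbb R$ with at most $B+3$ values. For $B=\infty$, any nondecreasing map is allowed. The sampled dimension $p_B$ is the largest $t$ for which there are pairs $x_1,\dots,x_t$, possibly repeated, and $B$-quantizers $q_1,\dots,q_t$ with
$$\Big|\big\{\big(q_1(d_f(x_1)),\dots,q_t(d_f(x_t))\big):f\in F\big\}\Big|\ \ge\ 2^t.$$

**Theorem 4.2.** *For every finite metric space, every family of placements with $|H|\ge2$, and every $B\in[1,\infty]$, the capacity for $(\infty,B)$-tasks is $\Theta(p_B)$. In particular, under the assumptions of (1), the optimal sample size is*
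$$\Theta\!\left(\frac{p_\infty+\log(2/\delta)}{\epsilon^2}\right).$$

Since $p_B\le p_\infty\le\log_2|H|$, this is at most a constant times any bound obtained by counting hypotheses. We next show that it can be smaller by an unbounded factor.

### 4.2. Optimal Bounds for the Complete-Tree and Euclidean Space

**Definition 4.3. CT Space** (Gao et al., 2025). The $m_1=b^{k-1}$ leaves of a complete $b$-ary tree with $k$ layers are the words of length $k-1$ over $\{0,\dots,b-1\}$. Let $\lambda$ denote the length of the longest common prefix of two words. The CT space consists of all $n$-tuples of leaves, with
$$d(a,a')=1-\frac1{n(k-1)}\sum_{i=1}^n\lambda(a_i,a_i').$$

**Theorem 4.4.** *Let $b,k\ge2$, $n\ge1$ and $L,B\in[1,\infty]$, and put*
$$\kappa_{CT}=nv\,\log\!\Big(1+\min\Big\{\frac{L^2}{n},\ nB,\ nk\Big\}\Big).\tag{2}$$

1. *For every family of placements, the capacity of the CT space for $(L,B)$-tasks is $O(\kappa_{CT})$.*
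2. *If $k\ge3$, $n^3\le v\le m_1$, and $F$ contains the non-overlapping placements, then the capacity is $\Theta(\kappa_{CT})$. For $B=1$, the hard task uses binary labels, the absolute loss, and one link function for all pairs.*

Two of the conditions in part 2 exclude degenerate cases. Non-overlapping placements exist only if $v\le m_1$, and for $k=2$ they all have the same distance matrix.

For large $m_1$, the bound (1) has order $nv\log m_1/\epsilon^2$ when combined with the estimate of $\mathrm{MinSub}$ by Gao et al. Under the same assumptions, Theorem 4.4 replaces $\log m_1$ by $\log(nk)$. With their choice $b=2$ and $m_1\approx v$, the factor $\log v$ becomes $\log n+\log\log v$. A better estimate of the symmetries could not achieve this.

**Proposition 4.5.** *Under the conditions of Theorem 4.4(2), if $v\ge C$, then $\log|H|\ge c\,nv\log v$.*

We turn to Euclidean space with cosine similarity, which Gao et al. model by evenly spread points on a sphere. To make this precise, let $M_{Eu}$ be any set of $m_1^n$ unit vectors in $\mathbb R^{n+1}$ that comes within Euclidean distance $16/m_1$ of every unit vector. Such sets exist by the usual volume argument. Put $d(a,a')=(1-\langle a,a'\rangle)/2$. Theorem 4.2 applies to this $d$ because its proof does not use the triangle inequality.

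**Theorem 4.6.** *Allow all placements in $M_{Eu}$. The capacity for $(\infty,B)$-tasks is $O(nv\log(1+\min\{B,m_1\}))$, and this order is exact if $n^3\le v\le m_1$. For $(L,B)$-tasks, the capacity is also $O(L^2v)$.*

**Proposition 4.7.** *Let $k\ge3$ and $n^3\le v\le m_1=b^{k-1}$, and allow all placements in both spaces. For $(\infty,B)$-tasks, the ratio of the CT capacity to the Euclidean capacity has order*
$$\frac{\log(1+n\min\{B,k\})}{\log(1+\min\{B,m_1\})}.$$
*This order is $\log(nk)/\log m_1$ for $B=\infty$ and $\log(2n)$ for $B=1$. For $B=1$ and every $L$, the Euclidean capacity is at most a constant times the CT capacity.*

The advantage asserted in Proposition 4.6 of Gao et al. therefore holds for the worst bounded loss whenever $\log(nk)\ll\log m_1$. For the absolute loss with the worst link, the comparison is reversed as $n$ grows.

### 4.3. The Cost of Learning the Trees

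The CT space fixes its trees in advance. Because (2) does not depend on $b$, this saves at most a constant factor in the range of Theorem 4.4(2).

**Corollary 4.8.** *Let a hypothesis choose, in each of the $n$ dimensions, an arbitrary rooted tree with all leaves at depth $k-1$, as well as the placement. With distances as in Definition 4.3, the capacity for $(L,B)$-tasks is still $O(\kappa_{CT})$.*

## 5. Consequence for Leaf Matching

Leaf matching, the embedding method of Gao et al., uses the links
$$g_{ij}(z)=\frac1{1+\alpha(z/w_{ij})^\gamma},\qquad w_{ij}=\log[\deg(i)\deg(j)],\quad\alpha>0,\quad\gamma\ge1.$$

**Corollary 5.1.** *Suppose the weights $w_{ij}\ge w>0$ are fixed before sampling. Under the absolute or squared loss, all generalization gaps are at most $\epsilon$, with probability at least $1-\delta$, once*
$$s\ge\frac C{\epsilon^2}\Big(\big(1+\gamma^2\alpha^{2/\gamma}/w^2\big)\,v+\log\frac2\delta\Big).$$

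For fixed link parameters and accuracy, a constant number of samples per node thus suffices, whatever $n$, $b$ and $k$ are. The guarantee covers any placement returned by training. Like (1), it evaluates that placement with a bounded loss.

## 6. Conclusion and Discussion

We have characterized the distribution-free sample complexity of link prediction in finite metric spaces and computed it for the CT space. Table 1 lists three cases.

*Table 1.* Orders of capacity in the setting of Proposition 4.7.

| Tasks | CT space, Gao et al. | CT space, this paper | Euclidean space |
|---|:-:|:-:|:-:|
| Any bounded loss | $O(nv\log m_1)$ | $\Theta(nv\log(nk))$ | $\Theta(nv\log m_1)$ |
| $B=1$, $L=\infty$ | $O(nv\log m_1)$ | $\Theta(nv\log(2n))$ | $\Theta(nv)$ |
| $L^2\le n$ | $O(nv\log m_1)$ | $\Theta(L^2v)$ | $O(L^2v)$ |

The improvements are in order of growth, and we have not optimized the constants. The closed-form lower bounds assume $v\ge n^3$, while Theorem 4.2 and all upper bounds do not. For large $B$ the hard losses oscillate, so the last two rows are closer to practice. Finally, capacity measures sample error only. The experimental gains reported for the CT space may come from a better fit to hierarchical networks, which our results neither establish nor exclude.

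## References

Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., and Yaroslavtsev, G. Optimal sample complexity of contrastive learning. *ICLR*, 2024.

Anstee, R. P., Rónyai, L., and Sali, A. Shattering news. *Graphs and Combinatorics*, 2002.

Arvanitakis, D., Chatziafratis, V., Luo, Y., and Makarychev, K. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

Avdiukhin, D., Yaroslavtsev, G., Vainstein, D., Fischer, O., Das, S., and Mirza, F. Tree learning: Optimal algorithms and sample complexity. arXiv:2302.04492, 2023.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis*, 1967.

Eisenstat, D. and Angluin, D. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.

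Felszeghy, B., Ráth, B., and Rónyai, L. The lex game and some applications. *J. Symbolic Computation*, 2006.

Gao, C., Li, L., Zhou, Y., and Guo, S. Complete-tree space favors data-efficient link prediction. *ICML*, PMLR 267:18410–18429, 2025.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.

King, V. A simpler minimum spanning tree verification algorithm. *Algorithmica*, 1997.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

Koltchinskii, V. and Panchenko, D. Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 2005.

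Komlós, J. Linear verification for spanning trees. *Combinatorica*, 1985.

Rawal, D. and Vishwanath, S. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Srebro, N., Alon, N., and Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

Suzuki, A., Nitanda, A., Suzuki, T., Wang, J., Tian, F., and Yamanishi, K. Tight and fast generalization error bound of graph embedding in metric space. *ICML*, 2023.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## A. Theoretical Proofs

### A.1. Standard Tools

For $A\subset\mathbb R^s$, let $\mathrm{Rad}(A)=\mathbb E\sup_{a\in A}\frac1s\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. Let $\mathcal N(A,\rho)$ be the covering number in the norm $\|a\|^2=\frac1s\sum_ia_i^2$, with centers in $A$. The *pseudo-dimension* of $A$ is the largest number of coordinates on which, for some thresholds $\theta_i$, the indicators $\mathbf 1[a_i>\theta_i]$ take all patterns. We use the following facts. For (F1), (F2) and Sauer's lemma, see Shalev-Shwartz & Ben-David (2014).

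**(F1)** If the loss vectors of $H$ on every sample of size $s$ have $\mathrm{Rad}\le r$, then with probability at least $1-\delta$ all gaps are at most $2r+C\sqrt{\log(2/\delta)/s}$. Hence $r=C\sqrt{\kappa/s}$ gives capacity $O(\kappa)$.

**(F2)** Translations and convex hulls preserve $\mathrm{Rad}$. Applying an $L$-Lipschitz function in each coordinate multiplies it by at most $L$.

**(F3)** If $\|a\|\le\eta$ on $A$, then $\mathrm{Rad}(A)\le Cs^{-1/2}\int_0^\eta\sqrt{\log\mathcal N(A,\rho)}\,d\rho$ (Dudley, 1967).

**(F4)** If $A\subset[0,1]^s$ has pseudo-dimension at most $p$, with $p\ge1$, then $\log\mathcal N(A,\rho)\le Cp\log(2/\rho)$ for $\rho\le1$ (Haussler, 1995). Hence $\mathrm{Rad}(A)\le C\sqrt{p/s}$.

**(F5)** For $A_1,\dots,A_J\subset[-1,1]^s$, we have $\mathrm{Rad}(\bigcup_jA_j)\le\max_j\mathrm{Rad}(A_j)+\sqrt{2\log J/s}$. Indeed, by bounded differences each centered supremum is sub-Gaussian with variance proxy $1/s$.

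**(F6)** Any $N$ polynomials of degree at most two in $w\le N$ real variables take at most $(CN/w)^w$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995).

All lower bounds use the following form of Assouad's method. See Tsybakov (2009) for the method and the two information inequalities in its proof. A *probe* is a pair $x_j$ together with a measurable function $\psi_j:[0,1]\to[-1,1]$. The *correlation* of $N$ probes is
$$\mathbb E_\sigma\max_{f\in F}\frac1N\sum_{j=1}^N\sigma_j\psi_j(d_f(x_j)).$$

**Lemma A.1.** *Suppose $N$ probes have correlation at least $c$, and each $\psi_j$ is $CL$-Lipschitz with variation at most $CB$. Then the capacity for $(L,B)$-tasks is $\Omega(N)$. If the pairs are distinct and all $\psi_j$ equal one strictly decreasing function, the hard task can use binary labels, the absolute loss and one link.*

*Proof.* After dividing by a constant, the $\psi_j$ are $L$-Lipschitz with variation at most $B$, and the correlation is at least a constant $\gamma\in(0,1]$. Take $g(z)=1-z$ and $2N$ distinct labels $y_j^\pm$. Set
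$$l(g(z),y_j^\pm)=\tfrac12(1\mp\psi_j(z)),$$
and let the loss vanish on other labels. In the special case, take instead $g=(1+\psi_1)/2$, $y_j^+=1$, $y_j^-=0$ and the absolute loss, which give the same formula.

Let $\beta=16\epsilon/\gamma\le1/2$. For $\sigma\in\{\pm1\}^N$, the distribution $\mathcal D_\sigma$ picks $j$ uniformly and returns $(x_j,y_j^\pm)$ with probability $(1\pm\beta\sigma_j)/2$. Any predictor $h$ has risk
$$\frac12-\frac\beta{2N}\sum_j\sigma_ja_j,\qquad a_j=1-2l(h(x_j),y_j^+)\in[-1,1].$$
For $h=h_f$, we have $a_j=\psi_j(d_f(x_j))$.

Draw $\sigma$ uniformly. Flipping $\sigma_j$ changes the law of the sample by KL divergence at most $3s\beta^2/N$. By Pinsker's inequality, any learner has $\mathbb E\sigma_ja_j\le\sqrt{3s\beta^2/(2N)}$. This is at most $\gamma/2$ if $s\le\gamma^2N/(6\beta^2)$. The excess risk then has mean at least $\beta\gamma/4$ and is at most $\beta$. It therefore exceeds $\beta\gamma/8=2\epsilon$ with probability at least $\gamma/8>\delta$.

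For the term in $\delta$, the correlation bound gives a $j$ for which the values $\psi_j(d_f(x_j))$ span an interval of length at least $2\gamma$. Use only this probe, with bias $\pm\beta$. If the excess risk is at most $2\epsilon<\beta\gamma/2$, then comparing $a_j$ with the midpoint of the interval reveals the sign of the bias. By the Bretagnolle–Huber inequality, this fails under one of the two signs with probability at least $\frac14e^{-3s\beta^2}$. That exceeds $\delta$ when $s<\log(1/(4\delta))/(3\beta^2)$. The two ranges of $s$ together prove the lemma. ∎

### A.2. Theorem 4.2

**Upper bound.** Let $B<\infty$. Write a profile as $\varphi=U-W$, where $U,W$ are nondecreasing and their total increases sum to at most $B$. For $\theta\in[0,1)$, put
$$\varphi^\theta=\lfloor U+\theta\rfloor-\lfloor W+\theta\rfloor,\qquad q^\theta=\lfloor U+\theta\rfloor+\lfloor W+\theta\rfloor.$$
Since $0\le U-W\le1$, the function $\varphi^\theta$ takes values in $\{0,1\}$. Also $\int_0^1\varphi^\theta d\theta=\varphi$. The integer-valued function $q^\theta$ increases by at most $B+2$, so it is a $B$-quantizer. Its value determines both of its nondecreasing summands, and hence determines $\varphi^\theta$. For $B=\infty$, use $\varphi^\theta=\mathbf 1[\varphi>\theta]$ and the identity quantizer.

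Fix a sample and $\theta$. The Boolean vectors $(\varphi^\theta_{x_i,y_i}(d_f(x_i)))_{i\le s}$ have VC dimension at most $p_B$, because $t$ shattered positions give $2^t$ quantized vectors. By (F4), they have $\mathrm{Rad}\le C\sqrt{p_B/s}$. Averaging over $\theta$ gives the same bound for the loss vectors, and (F1) applies.

**Lower bound.** We extract independent bits from a large set of words. The size of the alphabet plays no role.

**Lemma A.2.** *Let $A$ be a finite set of at least $2^t$ words of length $t\ge1$. There are $N\ge ct$ functions $A\to\{\pm1\}$, each depending on a single position, that jointly take all $2^N$ values.*

*Proof.* Call $(r_1,\dots,r_t)\in\mathbb Z_{\ge1}^t$ a *branching vector* of $A$ if some nonempty subset of $A$ has a prefix tree in which every vertex of depth $i-1$ has exactly $r_i$ children.

Every finite set $A$ has exactly $|A|$ branching vectors. This is the count from order shattering mentioned in Section 2.3. To prove it, let $A_z$ be the set of suffixes that follow the first letter $z$. Then $(r_1,r')$ is a branching vector of $A$ exactly when $r'$ is one for at least $r_1$ of the sets $A_z$. By induction on the length, the total is $\sum_z|A_z|=|A|$.

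The sum of $\prod_ir_i^{-2}$ over all of $\mathbb Z_{\ge1}^t$ is $(\pi^2/6)^t$. So some branching vector has $\prod_ir_i^2\ge(12/\pi^2)^t$. Put $a_i=\lfloor\log_2r_i\rfloor\ge\frac12\log_2r_i$ and $a=\sum_ia_i$. Since $12>\pi^2$, we have $a\ge ct$. Prune the corresponding tree to branching numbers $2^{a_i}$.

At each position with $a_i\ge1$, hash the letters to $a_i+2$ bits, uniformly and independently. Call a leaf *clean* if, at each such position, the letter on its path has a different hash from all its siblings. Each position succeeds with probability at least $3/4$, independently of the others. For some choice of hashes, the number of clean leaves is therefore at least
$$\prod_{i:a_i\ge1}\tfrac34\,2^{a_i}\ \ge\ 2^{a/2}.$$
Two clean leaves have different hashes at the position where their paths split. We thus have $2^{a/2}$ distinct strings of a common length at most $3a$. If their VC dimension is $N$, Sauer's lemma gives $2^{a/2}\le(3ea/N)^N$. Hence $N\ge ca$, and the shattered bits are the required functions. ∎

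Apply the lemma to the quantized vectors that witness $t=p_B\ge1$. Each resulting function has the form $\psi_j(d_f(x_j))$, where $\psi_j$ is a sign-valued function of a $B$-quantizer, set to $1$ on unused values. Its variation is at most $2(B+2)\le6B$. These probes have correlation $1$, so Lemma A.1 completes the proof. ∎

### A.3. Theorem 4.4: Upper Bound

An *ultrametric* on $V$ is a symmetric function $u\ge0$ with $u(i,i)=0$ and $u(i,j)\le\max\{u(i,i'),u(i',j)\}$. Distinct nodes may have distance zero. Each $d_f$ is an average of $n$ ultrametrics with values in $[0,1]$.

**Lemma A.3.** *Fix a list of $t\ge2v$ pairs. The vectors of values of all ultrametrics on this list lie in a union of at most $(Ct/v)^{Cv}$ linear subspaces of dimension at most $4v$.*

*Proof.* For a power of two $w\le t$, let $J(w)$ be the least number of subspaces of dimension at most $2w$ that suffices for every list of $t$ pairs on at most $w$ nodes. Then $J(1)=1$.

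Let $w\ge2$, and let $u$ be an ultrametric. Call a node *active* if it is listed with some other node. For each active $i$, choose such a partner $\pi(i)$ minimizing $u(i,\cdot)$, and put $a_i=u(i,\pi(i))$. By the AM–GM inequality, the number of possible maps $\pi$ is at most $\prod_i(1+\deg i)\le(1+2t/w)^w$, where degrees refer to the list.

The orbit of $i$ under $\pi$ enters a cycle of length at least two. Let $r(i)$ be the least node on that cycle. The map $r$ depends only on $\pi$ and takes at most $w/2$ values. Since $a_{\pi(i)}\le a_i$, following the orbit gives $u(i,r(i))\le a_i$. Every listed pair with $i\ne j$ satisfies
$$u(i,j)=\max\{a_i,\ a_j,\ u(r(i),r(j))\}.\tag{3}$$
The path $i,r(i),r(j),j$ gives "$\le$". For "$\ge$", minimality gives $a_i,a_j\le u(i,j)$, and the path $r(i),i,j,r(j)$ then bounds the third term.

Fix $\pi$, and replace each listed pair of distinct nodes by $(r(i),r(j))$. Pairs $(i,i)$ keep the value zero. The values on the new list lie in one of $J(w/2)$ subspaces of dimension at most $w$. On each subspace, all terms on the right of (3) are linear forms in at most $2w$ variables, including the $a_i$. The signs of at most $3t$ differences determine every maximum. Once these signs are fixed, the original vector is a linear function of the $2w$ variables. By (F6),
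$$J(w)\le(Ct/w)^{3w}J(w/2).$$
For the power of two $w\in[v,2v)$, it follows that
$$\log J(w)\le\sum_{j\ge0}3w2^{-j}\log(C2^jt/w)\le Cv\log(Ct/v).\qquad∎$$

**Dependence on $B$ and $k$.** Let $B<\infty$, and suppose $t=p_B\ge4nv$. By Lemma A.3, averages of $n$ ultrametrics on the witnessing pairs lie in $(Ct/v)^{Cnv}$ subspaces of dimension at most $4nv$. On each subspace, the quantized vector is determined by at most $3Bt$ comparisons with breakpoints. By (F6),
$$2^t\le(Ct/v)^{Cnv}\big(CBt/(nv)\big)^{4nv}.$$
With $y=t/(nv)$, this gives $y\le C\log(2nB)+C\log y$. Hence $p_B\le Cnv\log(2nB)$, which is also true when $p_B<4nv$.

The CT distance takes at most $nk$ values, so $p_B=p_{\min\{B,nk\}}$ for all $B\le\infty$. Theorem 4.2 now gives capacity
$$O\big(nv\log(1+\min\{nB,nk\})\big).\tag{4}$$

**Dependence on $L$.** Let $L<\infty$ and fix a sample. Let $\mathcal U\subset[0,1]^s$ be the set of vectors of all $[0,1]$-valued ultrametrics on its pairs.

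The pseudo-dimension of $\mathcal U$ is less than $v$. Indeed, a pair $(i,i)$ cannot be shattered, and any $v$ other pairs contain a cycle, possibly of length two. The pair with the largest threshold on that cycle cannot exceed its threshold unless another pair on the cycle exceeds its own.

By (F2) and (F4), the loss vectors have $\mathrm{Rad}\le CL\sqrt{v/s}$. If $L^2\le n$, this gives capacity
$$O\big(nv\log(1+L^2/n)\big).\tag{5}$$

If $L^2>n$, set $\eta=\sqrt n/L$. Round each $u\in\mathcal U$ to a nearest point $\bar u$ of a smallest $\eta$-net. The residuals $\mathcal W=\{u-\bar u:u\in\mathcal U\}$ have norm at most $\eta$, and $\mathcal N(\mathcal W,\rho)\le\mathcal N(\mathcal U,\rho/4)^2$. By (F3) and (F4),
$$\mathrm{Rad}(\mathcal W)\le C\eta\sqrt{v\log(2/\eta)/s}.$$
Group the placements by their $n$ rounded ultrametrics. There are at most $(2/\eta)^{Cnv}$ groups. Within each group, the distance vectors lie in a translate of the convex hull of $\mathcal W$. By (F2) and (F5), the loss vectors have
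$$\mathrm{Rad}\le C(L\eta+\sqrt n)\sqrt{v\log(2/\eta)/s}.$$
Since $L\eta=\sqrt n$ and $2/\eta\le1+L^2/n$, we again obtain (5). The smaller of (4) and (5) is $O(\kappa_{CT})$. ∎

### A.4. Theorem 4.4: Lower Bound

Put $\Lambda=\min\{L^2/n,nB,nk\}$ and $\Lambda_1=\min\{\Lambda,n\}=\min\{L^2/n,n\}$.

If $m_1$ is below an absolute constant, then $n$, $v$, $k$ and $\kappa_{CT}$ are bounded. In that case one probe suffices. Two nodes can have distance $1$ or $1/(k-1)\le1/2$, and we apply Lemma A.1 with $\psi(z)=1-2z$. From now on, $m_1$ is sufficiently large.

**Step 1: removing overlaps.** Let $R=\lfloor(k-1)/2\rfloor\ge(k-1)/3$, and call words of length $R$ *short*. Let $1\le D\le\min\{v/2,\,n\log_2(2n)\}$ and $G=\max\{1,\lfloor v/(18D)\rfloor\}$. Choose $G$ disjoint blocks in $V$, each with $D$ *anchors* and $D$ *free nodes*. Then $D\le m_1^{2/5}$ and $v/36\le GD\le m_1/18$.

**Lemma A.4.** *Assign arbitrary short words to these nodes in each coordinate, with repetitions allowed. Some non-overlapping placement preserves, in every coordinate, the common prefix length of each anchor and each free node in the same block.*

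*Proof.* Treat each coordinate separately. Apply an independent, uniformly random automorphism of the depth-$R$ tree to the words of each block. This preserves prefix lengths within blocks.

Below each short word, reserve for anchors the leaves whose next letter is less than $\lfloor b/2\rfloor$. Reserve the others for free nodes. Each reserved set has at least $K=m_1/(3b^R)\ge\sqrt{m_1}/3$ leaves. The number of nodes sent to it is a sum of independent variables in $[0,D]$, with mean $GD/b^R\le K/6$. By the Chernoff bound, this number exceeds $K$ with probability at most $(e/6)^{K/D}\le2^{-m_1^{1/10}/3}$.

There are at most $2\sqrt{m_1}$ reserved sets, so for some choice none overflows. Give the nodes distinct leaves in their sets, and put the remaining nodes on unused leaves. Anchors and free nodes differ at letter $R+1$, so their prefix lengths are unchanged. ∎

It is now enough to fix short words for $D$ anchors and to design probes between them and one free node. By Lemma A.4, all $GD\ge v/36$ free nodes can choose their words independently. Copying the design multiplies the number of probes by $GD$ and preserves the bound on their correlation.

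**Step 2: the bound $\Omega(nv\log(1+\Lambda_1))$.** If $n\le3$, take one anchor with word $0^R$ in every coordinate. The free node uses $0^R$ everywhere or $1^R$ everywhere. The two distances differ by at least $1/3$, so $\psi(z)=1-2z$ gives capacity $\Omega(v)$, as required.

Let $n\ge4$. Let $P=2^\mu$ be the largest power of two not exceeding $\max\{2,\Lambda_1^{1/8}\}$, so that $P^2\le n$. Let $r\ge1$ be the largest power of two not exceeding $\min\{L^2,n/P^2\}$. Put $D=P^2\mu r/2$, which meets the condition of Step 1. We claim that
$$P^2\sqrt r\le4L,\qquad D\ge c\,n\log(1+\Lambda_1).\tag{6}$$
The first inequality is clear if $P=2$. Otherwise $P^2\sqrt r\le P\sqrt n\le\sqrt{\Lambda_1n}\le L$. For the second, note that $D\ge\frac\mu4\min\{P^2L^2,n\}$. If $L^2\le n$, this is at least $L^2/4\ge n\Lambda_1/4$. Otherwise it equals $\mu n/4$, and $\mu\ge c\log(1+\Lambda_1)$.

*A matching.* Let $\mathbb F$ be the field with $P$ elements, and fix a bijection $\chi=(\chi_1,\dots,\chi_\mu):\mathbb F\to\{\pm1\}^\mu$. Call the points of $\mathbb F^2$ *slots*, and call the $P^2/2$ strings $w\in\{0,1\}^{2\mu-1}$ *groups*. Give each group a slope $\theta_w\in\mathbb F$, using each slope $P/2$ times. Slot $(\alpha,\beta)$ *offers* group $w$ the sign vector $\chi(\beta-\theta_w\alpha)$.

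Whatever sign vectors the groups request, they can be matched to distinct slots that offer them. To see this, note that the slots acceptable to $w$ form a line of slope $\theta_w$. Any $J$ groups have $j$ distinct slopes for some $2J/P\le j\le P$. Their lines cover at least $jP-\binom j2\ge jP/2\ge J$ slots. Hall's theorem gives the matching.

*The words.* Let $\omega=\lfloor\log_2b\rfloor$. Then $\omega R\ge\frac16\log_2m_1$. Since $n^3\le m_1$ and $m_1$ is large, we also have $\mu\le\frac1{24}\log_2m_1$. Hence $2\mu\le\omega R/2$.

Pad the bit strings $0w0$, $0w1$ and $1$ with zeros to length $\omega R$, and cut each into $R$ letters of $\omega$ bits. Call the resulting short words $W(w,+)$, $W(w,-)$ and $W_0$. Put $\Gamma=R-\lfloor2\mu/\omega\rfloor\ge R/2$. For $\tau=\pm1$, the words satisfy:

- $\lambda(W(w,\tau),W_0)=0$;
- $\lambda(W(w,\tau),W(w,+))=R-\Gamma/2+\tau\Gamma/2$;
- for $w'\ne w$, the value $\lambda(W(w,\tau),W(w',+))$ depends only on the bitwise sum $w\oplus w'$.

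*The placement.* Let $Z$ be an $r\times r$ Hadamard matrix. Allocate $\rho=\lfloor n/(P^2r)\rfloor$ coordinates to each pair of a slot and an index $j'\le r$. Index the anchors by triples $(w,a,j)$ with $a\le\mu$ and $j\le r$. In the coordinates of $((\alpha,\beta),j')$, this anchor has the word
$$W\big(w,\ Z_{jj'}\,\chi_a(\beta-\theta_w\alpha)\big).$$
In unallocated coordinates it has $W(w,+)$.

The free node selects arbitrary vectors $\xi_{w,a}\in\{\pm1\}^r$. For each $j'$, match the groups to slots, with group $w$ requesting $(\xi_{w,a}(j'))_{a\le\mu}$. The free node uses $W(w,+)$ in the coordinates of $j'$ and the slot matched to $w$. It uses $W_0$ in all remaining coordinates.

Each group is used exactly once for each $j'$. The contributions of the groups $w'\ne w$ therefore sum to a constant that depends on neither the anchor nor $\xi$. So the distance from the free node to anchor $(w,a,j)$ is
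$$z_0-\Delta\,\frac{(Z\xi_{w,a})_j}{\sqrt r},\qquad\Delta=\frac{\rho\Gamma\sqrt r}{2n(k-1)}\ge\frac1{24P^2\sqrt r},$$
with a single constant $z_0$.

*The probes.* Use $\psi(z)=\tanh((z_0-z)/\Delta)$ for each anchor. It is strictly decreasing, has variation at most $2$, and is $96L$-Lipschitz by (6).

Fix $(w,a)$, and let $\sigma\in\{\pm1\}^r$ be the random signs of its $r$ probes. Choose $\xi_{w,a}=\mathrm{sign}(Z^\top\sigma)$, with $\mathrm{sign}(0)=1$, and put $y=Z\xi_{w,a}/\sqrt r$. Orthogonality gives $\sum_jy_j^2=r$. A sum $T$ of $r$ independent signs satisfies $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\sqrt{r/3}$. Hence
$$\mathbb E\sum_j\sigma_jy_j=\frac1{\sqrt r}\sum_{j'}\mathbb E\big|(Z^\top\sigma)_{j'}\big|\ge\frac r{\sqrt3}.$$
Since $|y_j-\tanh y_j|\le y_j^2/2$, the correlation is at least $1/\sqrt3-1/2>0.07$. Step 1, (6) and Lemma A.1 give capacity $\Omega(nv\log(1+\Lambda_1))$.

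If $\Lambda\le(2n)^4$, then $\log(1+\Lambda)\le C\log(1+\Lambda_1)$, and the theorem follows. This case includes $B=1$. Every design so far meets the special case of Lemma A.1, which proves the last sentence of the theorem.

**Step 3: the case $\Lambda>(2n)^4$.** Let $Q\ge2$ be the largest power of two not exceeding $\Lambda^{1/4}$. We have $B\ge\Lambda/n$, $R\ge k/6\ge\Lambda/(6n)$ and $L\ge\sqrt\Lambda$. It follows that
$$Q\le B,\qquad Q\le R,\qquad nQ\le L.$$

Take $D=n$. In coordinate $i$, anchor $i$ has the word $0^R$ and all other anchors have $1^R$. Put $\Gamma=\lfloor R/Q\rfloor$. The free node selects $u_1,\dots,u_n\in\{1,\dots,Q\}$ and uses $0^{u_i\Gamma}1^{R-u_i\Gamma}$ in coordinate $i$. Its distance to anchor $i$ is $1-u_i\Gamma/(n(k-1))$. These $Q$ values are at least $1/(6nQ)$ apart.

For each anchor $i$, use $\log_2Q$ probes. At these distances they return the binary digits of $u_i-1$, written as signs. They are linear in between and constant outside. Each is $12nQ$-Lipschitz with variation at most $2Q$. All sign patterns occur, so the correlation is $1$. Step 1 and Lemma A.1 give capacity $\Omega(nv\log Q)=\Omega(\kappa_{CT})$. ∎

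### A.5. Proposition 4.5

Put $u=\min\{b-1,\lfloor\sqrt v\rfloor\}$ and $q=\lfloor v/(u+1)\rfloor$. Then $qu\ge v/4$ and $q\ge\sqrt v/4$. Also $q\le\max\{v/b,\sqrt v\}\le m_1/b$, because $k\ge3$.

Choose $q$ distinct words $w_1,\dots,w_q$ of length $k-2$. In every coordinate, put anchor $a$ on a leaf below $w_a$. Distribute $qu$ further nodes so that $u$ of them occupy other leaves below each word, and put the remaining nodes on unused leaves. Over all coordinates, the number of such distributions is
$$\big((qu)!/(u!)^q\big)^n\ge(q/e)^{nqu}.$$

The matrix $(\lambda(w_a,w_{a'}))_{a,a'}$ is the sum, over $1\le j\le k-2$, of the indicator matrices of sharing a prefix of length $j$. Each is positive semidefinite and the last is the identity, so the sum is invertible. The distances from a distributed node to the anchors thus determine how often it uses each word. At most $(n!)^{qu}$ distributions share all these counts. Therefore $|H|\ge(q/(en))^{nqu}$, and $q/(en)\ge v^{1/6}/(4e)$. ∎

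### A.6. Theorem 4.6

We have $p_B\le\log_2|H|\le nv\log_2m_1$. Each distance is a quadratic polynomial in $w=(n+1)v$ variables. If $t=p_B\ge w$ and $B<\infty$, then (F6) gives $2^t\le(CBt/w)^w$. Hence $p_B\le Cnv\log(2B)$, and Theorem 4.2 gives the first upper bound.

For the lower bound, we may assume $m_1>2^{18}$, since otherwise $p_B\ge1$ suffices. Note that $v\ge2n$. Let $Q=\min\{\lfloor B\rfloor+1,\lfloor\sqrt{m_1}\rfloor\}$. Place $n$ anchors at the first $n$ basis vectors. Each other node selects $u\in\{0,\dots,Q-1\}^n$ and takes a unit vector whose first $n$ entries are $u_i/(Q\sqrt n)$. Round all points to $M_{Eu}$.

Rounding changes each inner product by at most $32/m_1$, while $1/(Q\sqrt n)\ge m_1^{-2/3}>64/m_1$. A quantizer with $Q$ values therefore recovers $u_i$ from the distance to anchor $i$. This gives $Q^{n(v-n)}$ patterns on $n(v-n)$ pairs. Listing each pair $\lfloor\log_2Q\rfloor$ times shows that $p_B\ge n(v-n)\lfloor\log_2Q\rfloor$, which has the required order.

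The last bound follows the argument of Srebro & Shraibman (2005). By Grothendieck's inequality, a Gram matrix of unit vectors lies in $C$ times the convex hull of the matrices $\xi\zeta^\top$ with $\xi,\zeta\in\{\pm1\}^v$. There are at most $4^v$ of these. By (F2) and (F5), the loss vectors have $\mathrm{Rad}\le CL\sqrt{v/s}$. ∎

### A.7. Proposition 4.7

The ratio follows from Theorems 4.4 and 4.6. For $B=1$, the Euclidean capacity is $O(v\min\{L^2,n\})$, while
$$\kappa_{CT}=nv\log(1+\min\{L^2/n,n\})\ge(\log2)\,v\min\{L^2,n\}.\qquad∎$$

### A.8. Corollaries 4.8 and 5.1

For Corollary 4.8, delete every branch that holds no node. Each remaining tree vertex has at most $v$ children, so each tree embeds in the complete $v$-ary tree with $k$ layers, with prefix lengths preserved. Apply Theorem 4.4(1) with $b=v$.

For Corollary 5.1, the derivative of $y\mapsto1/(1+y^\gamma)$ has absolute value at most $\gamma$ on $[0,\infty)$. Each link is thus $(\gamma\alpha^{1/\gamma}/w)$-Lipschitz. Both losses are $2$-Lipschitz in the prediction. Apply Theorem 4.4(1) with $L=\max\{1,2\gamma\alpha^{1/\gamma}/w\}$, and use $\kappa_{CT}\le L^2v$. ∎
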